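\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rqw}{\mathcal{R}_{q,w}}
\newcommand{\Mqw}{\mathcal{M}_{q,w}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}

\title[From basis smoothness to convergence rates]{On a short route from basis smoothness to convergence rates in sparsity regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Anzengruber, Hofmann and Ramlau (2013 {\sl Inverse Problems} {\bf 29} 125002) established convergence rates for $\ell^q$-regularization, $0<q\le1$, of linear ill-posed problems with non-sparse solutions, under a range condition on the basis which can be verified by means of Gelfand triples. We give a short and self-contained proof of their result. A scalar inequality, summed over the coefficients, and Bernoulli's inequality bound the error by an affine function of the residual. For a suitable a priori parameter the residual cancels, and two applications of the same bound settle the sequential discrepancy principle. The general theory of parameter choice rules is not needed, and the rate function obtained is never larger than the original one.
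\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Since the work \cite{DDD04}, Tikhonov regularization with $\ell^q$-penalties has become a standard method for ill-posed problems whose solutions have few significant coefficients in a given basis. For $q=1$ and solutions with infinitely many nonzero coefficients, convergence rates were first derived in \cite{BFH13}, assuming that the basis lies in the range of the adjoint of the forward operator. Anzengruber, Hofmann and Ramlau \cite{AHR13} verified this assumption for smooth bases in a Gelfand triple and proved the rates for all $0<q\le1$.

Their proof has three parts. First, a splitting of the coefficients into head and tail gives a variational inequality. Next, \cite[Theorem~2]{HM12} turns this inequality into a rate for the sequential discrepancy principle. Finally, the existence and the regularizing properties of the parameter are imported from \cite{AHM14}, by way of data compatibility, the exact penalization veto, weak convergence and the Kadec--Klee property \cite{Gra10}. Later studies of the case $q=1$ have refined the rate function \cite{FHV15,FHV16,MH21}, removed the range condition \cite{FG18,GH17}, or avoided variational inequalities \cite{Ger17}. The most direct complete account known to us is that of Flemming and Gerth \cite{FG18}. It treats the a priori choice by first estimating the residual, with a distinction of cases and a constant that blows up as the misfit exponent tends to one, and it refers to \cite{HM12} for the sequential principle.

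The aim of this note is to replace these steps by the single estimate
\begin{equation}\label{eq:key}
 \Rqw(\xad-\xdag)\le(1-\rho_\alpha)\,\frac{\delta^p}{\alpha}+(1+\rho_\alpha)\,\psi(\delta),
 \qquad \rho_\alpha:=\frac{\|A\xad-\yd\|_Y}{\delta},
\end{equation}
where $\Rqw$ is the penalty and $\psi$ is an explicit series. It holds for every $\alpha>0$ and is proved in a few lines. Since it is affine in $\rho_\alpha$, the rates for both parameter choices can be read off without a preliminary estimate of the residual. One further comparison, of $\xad$ with its own multiples, replaces the results imported from \cite{AHM14}. None of the papers mentioned is used in our proofs.

Several ingredients are borrowed. Our scalar inequality is the coordinatewise form of \cite[Lemma~5.1]{BFH13}, and summing it amounts to a splitting adapted to the solution (cf.~\cite{FHV16,MH21}). Bounding the parameter from below through its neighbour on the grid is an idea from \cite{HM12}. The comparison with multiples is applied in \cite{AHR13}, following \cite{AHM14,AR10}, to the exact solution with exact data. The brief argument for Gelfand triples is also that of \cite{AHR13}. What we add is the linearized estimate \eqref{eq:key}, with the series $\psi$ in place of an infimum, and the direct existence proof for the parameter.

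After fixing the setting in Section~\ref{sec:preli}, we discuss Gelfand triples in Section~\ref{sec:gelfand} and prove the rates in Section~\ref{sec:rates}. Section~\ref{sec:ext} shows that the same proof also covers non-smooth bases, frames and nonlinear operators. Statements of \cite{AHR13} are quoted from the arXiv version, with the section number prefixed.

\section{Preliminaries}\label{sec:preli}

Let $A:X\to Y$ be a bounded, injective linear operator from a separable real Hilbert space into a real Banach space, with adjoint $A^*:Y^*\to X$. We wish to recover the solution $\xdag$ of $Ax=y$ from data $\yd$ with $\|y-\yd\|_Y\le\delta$, where $\delta>0$. Fix an orthonormal basis $\{u_k\}_{k\in\N}$ of $X$, exponents $0<q\le1\le p<\infty$ and weights $w_k\ge w_0>0$. We write $x_k:=\langle x,u_k\rangle_X$ and
\[
 \Rqw(x):=\sum_{k=1}^\infty w_k|x_k|^q,\qquad \Mqw:=\{x\in X:\ \Rqw(x)<\infty\}.
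\]
The function $t\mapsto t^q$ is subadditive on $[0,\infty)$, and therefore
\begin{equation}\label{eq:norms}
 \|x\|_X\le\sum_{k=1}^\infty|x_k|\le\big(\Rqw(x)/w_0\big)^{1/q}.
\end{equation}

\subsection{Regularized solutions and parameter choice}

For each $\alpha>0$ let $\xad$ be an arbitrarily selected minimizer of
\[
 T_\alpha^\delta(x):=\frac1p\|Ax-\yd\|_Y^p+\alpha\,\Rqw(x).
\]
Minimizers exist for the usual reason: a minimizing sequence is bounded by \eqref{eq:norms}, hence has a weakly convergent subsequence, and both terms are weakly sequentially lower semicontinuous, the second by Fatou's lemma.

Given $\tau>1$, $0<\theta<1$ and $\alpha_0>0$, a point $\alpha$ of the grid $\{\theta^j\alpha_0:j\in\Z\}$ satisfies the \emph{sequential discrepancy principle} (SDP) if, in the notation of \eqref{eq:key},
\begin{equation}\label{eq:sdp}
 \rho_\alpha\le\tau<\rho_{\alpha/\theta}.
\end{equation}

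If $\xdag=0$, then $T_\alpha^\delta(\xad)\le T_\alpha^\delta(0)$ gives $\Rqw(\xad-\xdag)\le\delta^p/\alpha$, and $\alpha=\delta^{p-1}$ yields the rate $O(\delta)$. We exclude this trivial case from now on, so that the support $S:=\{k\in\N:\xdag_k\ne0\}$ is not empty.

\subsection{Rate functions}

The hypotheses are those of \cite{AHR13}. Range conditions of this kind go back to \cite{Gra09}.

\begin{assumption}\label{ass:basic}
\leavevmode
\begin{itemize}
\item[(a)] The solution $\xdag$ belongs to $\Mqw$.
\item[(b)] Every $u_k$ with $k\in S$ has the form $u_k=A^*f_k$ with $f_k\in Y^*$.
\end{itemize}
\end{assumption}

With $c_k:=\|f_k\|_{Y^*}>0$, Item (b) implies
\begin{equation}\label{eq:coeff}
 |x_k|\le c_k\|Ax\|_Y\qquad\text{for all } x\in X,\ k\in S.
\end{equation}
The rate function of \cite{AHR13} is
\[
 \varphi(t):=2\inf_{n\in\N}\Big(\sum_{k>n}w_k|\xdag_k|^q+t^q\sum_{k\in S,\ k\le n}w_kc_k^q\Big),
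\]
whereas we work with
\[
 \psi(t):=2\sum_{k\in S}w_k\min\{|\xdag_k|,\,c_kt\}^q .
\]
Termwise comparison shows that
\begin{equation}\label{eq:psi}
 0<\psi(t)\le\varphi(t)\qquad\text{and}\qquad\psi(st)\le s\,\psi(t)\qquad\text{for } t>0,\ s\ge1.
\end{equation}
Both functions are \emph{concave index functions}, i.e.~positive, concave and non-decreasing on $(0,\infty)$ with limit zero at the origin. Indeed, concavity and monotonicity pass to sums and infima, and $\limsup_{t\to0}\varphi(t)\le2\sum_{k>n}w_k|\xdag_k|^q$ for every $n$.

\section{Range conditions and Gelfand triples}\label{sec:gelfand}

Let $(V,X,V^*)$ be a Gelfand triple. Thus $V$ is continuously and densely embedded in $X$, and each $x\in X$ acts on $V$ through the inner product of $X$. Well-posedness in the weaker topology of $V^*$ means that, for some $K>0$,
\begin{equation}\label{eq:K}
 \|Ax\|_Y\ge K\|x\|_{V^*}\qquad\text{for all } x\in X.
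\end{equation}

\begin{proposition}\label{pro:range}
Under \eqref{eq:K}, every $v\in V$ can be written as $v=A^*f$ with $\|f\|_{Y^*}\le\|v\|_V/K$.
\end{proposition}

\begin{proof}
We have $|\langle x,v\rangle_X|\le\|v\|_V\|x\|_{V^*}\le K^{-1}\|v\|_V\|Ax\|_Y$. Take for $f$ a norm-preserving Hahn--Banach extension of the functional $Ax\mapsto\langle x,v\rangle_X$ from $\ran A$ to $Y$.
\end{proof}

Together with the results of the next section, this gives \cite[Theorem~3.5]{AHR13} in an explicit form.

\begin{theorem}\label{thm:gelfand}
Let $q=1$ and $w_k=1$ for all $k$. Assume that \eqref{eq:K} holds, that $u_k\in V$ for $k\in S$, and that $\sum_k|\xdag_k|<\infty$. Then, with the concave index function
\[
 \psi_V(t):=2\sum_{k\in S}\min\{|\xdag_k|,\ t\,\|u_k\|_V/K\}
\]
and $\alpha=\delta^p/\psi_V(\delta)$, we have $\sum_k|(\xad-\xdag)_k|\le2\,\psi_V(\delta)$ for all $\delta>0$.
\end{theorem}

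\begin{proof}
By Proposition~\ref{pro:range}, Assumption~\ref{ass:basic} holds with $c_k\le\|u_k\|_V/K$. Hence $\psi\le\psi_V$, and Theorem~\ref{thm:rates}\,(a) below applies. The function $\psi_V$ is concave and non-decreasing term by term, and it tends to zero at the origin by dominated convergence.
\end{proof}

\section{Rates for convex and non-convex penalties}\label{sec:rates}

We begin with the variational inequality. Because $\psi\le\varphi$, it contains \cite[Theorem~4.3]{AHR13}.

\begin{theorem}\label{thm:vi}
Under Assumption~\ref{ass:basic}, every $x\in\Mqw$ satisfies
\begin{equation}\label{eq:vi}
 \Rqw(x-\xdag)\le\Rqw(x)-\Rqw(\xdag)+\psi\big(\|A(x-\xdag)\|_Y\big).
\end{equation}
\end{theorem}

\begin{proof}
For real $a,b$, subadditivity gives $|a-b|^q-|a|^q\le|b|^q$ and $|b|^q-|a|^q\le|a-b|^q$. Hence
\begin{equation}\label{eq:scalar}
 |a-b|^q-|a|^q+|b|^q\le2\min\{|b|,\,|a-b|\}^q.
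\end{equation}
Take $a=x_k$ and $b=\xdag_k$. The right-hand side vanishes for $k\notin S$, and for $k\in S$ we have $|a-b|\le c_k\|A(x-\xdag)\|_Y$ by \eqref{eq:coeff}. Multiply by $w_k$ and sum.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:rates}
Under Assumption~\ref{ass:basic}, the estimate \eqref{eq:key} holds for all $\alpha,\delta>0$. It has the following consequences.
\begin{itemize}
\item[(a)] If $\alpha\le\delta^p/\psi(\delta)$, then $\Rqw(\xad-\xdag)\le2\delta^p/\alpha$. In particular, the choice $\alpha=\delta^p/\psi(\delta)$ gives the bound $2\psi(\delta)$.
\item[(b)] If $\alpha$ satisfies the SDP, then, with $\kappa:=\frac{\tau+1}{\theta(\tau-1)}$,
\[
 \frac{\delta^p}{\alpha}\le\kappa\,\psi(\delta)\qquad\text{and}\qquad\Rqw(\xad-\xdag)\le(\kappa+1+\tau)\,\psi(\delta).
\]
\end{itemize}
\end{theorem}

\begin{proof}
From $T_\alpha^\delta(\xad)\le T_\alpha^\delta(\xdag)$ and Bernoulli's inequality $\rho^p\ge1+p(\rho-1)$, valid for $\rho\ge0$, we get
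\begin{equation}\label{eq:min}
 \Rqw(\xad)-\Rqw(\xdag)\le\frac{1-\rho_\alpha^p}{p}\,\frac{\delta^p}{\alpha}\le(1-\rho_\alpha)\,\frac{\delta^p}{\alpha}.
\end{equation}
Moreover $\|A(\xad-\xdag)\|_Y\le(1+\rho_\alpha)\delta$. By \eqref{eq:psi}, the last term of \eqref{eq:vi} at $x=\xad$ is thus at most $(1+\rho_\alpha)\psi(\delta)$. This proves \eqref{eq:key}.

For (a), insert $\psi(\delta)\le\delta^p/\alpha$ into \eqref{eq:key}; then $\rho_\alpha$ cancels.

For (b), note that the left-hand side of \eqref{eq:key} is nonnegative. So for every $\alpha>0$,
\begin{equation}\label{eq:lower}
 \rho_\alpha>\tau\quad\Longrightarrow\quad
 \frac{\delta^p}{\alpha}\le\frac{\rho_\alpha+1}{\rho_\alpha-1}\,\psi(\delta)\le\frac{\tau+1}{\tau-1}\,\psi(\delta).
\end{equation}
Applied to $\alpha/\theta$, this is the first claim. Inserting the first claim and $0\le\rho_\alpha\le\tau$ into \eqref{eq:key} gives the second.
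\end{proof}

It remains to show that the SDP can be satisfied.

\begin{proposition}\label{pro:exist}
Let Assumption~\ref{ass:basic} hold and let $(\tau+1)\delta<\|y\|_Y$. Then some grid point satisfies the SDP, and every $\alpha>0$ with $\rho_\alpha\le\tau$ obeys
\begin{equation}\label{eq:upper}
 \alpha\le\frac{\|A\|^q\,\|\yd\|_Y^{1-q}}{q\,w_0}\,(\tau\delta)^{p-1}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $r:=\|A\xad-\yd\|_Y\le\tau\delta$. Since $\|\yd\|_Y>\tau\delta$, the number $d:=\|\yd\|_Y-r$ is positive. For $0<s<1$ the residual norm of $(1-s)\xad$ is at most $(1-s)r+s\|\yd\|_Y=r+sd$, so the minimality of $\xad$ gives
\[
 \alpha\big(1-(1-s)^q\big)\Rqw(\xad)\le\frac1p\big((r+sd)^p-r^p\big).
\]
Dividing by $s$ and letting $s\to0$ we find $\alpha q\,\Rqw(\xad)\le(\tau\delta)^{p-1}d$. On the other hand, $d\le\|A\xad\|_Y$ and \eqref{eq:norms} yield $\Rqw(\xad)\ge w_0\,d^q/\|A\|^q$. As $d\le\|\yd\|_Y$, the bound \eqref{eq:upper} follows.

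The set of all $j\in\Z$ with $\rho_{\theta^j\alpha_0}\le\tau$ is non-empty by \eqref{eq:lower} and bounded below by \eqref{eq:upper}. Its least element gives \eqref{eq:sdp}.
\end{proof}

Combining Theorem~\ref{thm:rates}\,(b) and Proposition~\ref{pro:exist} with \eqref{eq:norms} and \eqref{eq:psi}, we obtain the rates of \cite[Corollary~4.4]{AHR13} together with the properties of the parameter.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass:basic}, parameters $\alpha=\alpha(\delta,\yd)$ satisfying the SDP exist for all sufficiently small $\delta$. For any such choice we have, as $\delta\to0$,
\[
 \Rqw(\xad-\xdag)=O(\varphi(\delta)),\qquad
 \|\xad-\xdag\|_X\le\sum_{k=1}^\infty|(\xad-\xdag)_k|=O\big(\varphi(\delta)^{1/q}\big).
\]
Furthermore $\delta^p/\alpha\to0$, and $\alpha\to0$ if $p>1$. If $S$ is finite, the rate in norm is linear, since then $\varphi(\delta)\le2\delta^q\sum_{k\in S}w_kc_k^q$.
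\end{corollary}

The proof is now complete. The following two remarks are complements.

\begin{remark}
Under the two-sided principle $1\le\rho_\alpha\le\tau$, the first term on the right of \eqref{eq:key} is nonpositive and the error is at most $(1+\tau)\psi(\delta)$.

The lower bound for the SDP parameter which \cite[Corollary~4.6]{AHR13} quotes from \cite{HM12} can be recovered with its exact constant by omitting Bernoulli's inequality. For $\rho:=\rho_{\alpha/\theta}>\tau$, we get from \eqref{eq:vi}, \eqref{eq:min} and \eqref{eq:psi} that
\[
 \frac{\theta\delta^p}{p\,\alpha}\,(\rho^p-1)\le\psi\big((\rho+1)\delta\big)\le\frac{\rho+1}{\tau-1}\,\varphi\big((\tau-1)\delta\big).
\]
The quotient $(\rho^p-1)/(\rho+1)$ increases for $\rho\ge1$, and $\frac{\tau-1}{\tau+1}\ge\big(\frac{\tau-1}{\tau+1}\big)^p\ge\frac{(\tau-1)^p}{2^{p-1}(\tau^p+1)}$. Therefore
\[
 \alpha\ge\frac{\theta}{p\,2^{p-1}}\,\frac{\tau^p-1}{\tau^p+1}\,\frac{((\tau-1)\delta)^p}{\varphi((\tau-1)\delta)}.
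\]
\end{remark}

\begin{remark}
The function $\psi$ can be of smaller order than $\varphi$. Let $q=1$, $w_k=1$ and $c_k=k$, and put $\xdag_k=1/k$ if $k$ is a power of two and $\xdag_k=2^{-k}$ otherwise. Then $\psi(t)\asymp t^{1/2}$ as $t\to0$, whereas $\varphi(t)\asymp\inf_n(n^{-1}+tn^2)\asymp t^{1/3}$.

In general the rate $\psi$ cannot be improved. Given positive numbers $c_k\to\infty$, let $Y=\ell^\infty(\N)$ and $Ax=(x_k/c_k)_{k\in\N}$, so that $\|f_k\|_{Y^*}=c_k$ is admissible. Take $\yd=Az$ with the soft-thresholded coefficients $z_k=\sgn(\xdag_k)\max\{|\xdag_k|-c_k\delta,0\}$ (cf.~\cite[Lemma~13]{MH21} for such test elements). Every minimizer satisfies $|(\xad)_k|\le|z_k|$, for otherwise replacing its $k$-th coefficient by $z_k$ would lower the penalty without raising the residual. Hence $\Rqw(\xad-\xdag)\ge\psi(\delta)/2$ for every $\alpha>0$. The faster rates in \cite{FHV15,MH21}, which we do not reprove, rest on more information about $A$ than the numbers $c_k$.
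\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Non-smooth bases}

Flemming and Gerth \cite{FG18} discovered that for $q=1$ the density of $\ran A^*$ can take the place of Assumption~\ref{ass:basic}\,(b). Their proof, like that in \cite{GH17}, constructs by induction elements of $\ran A^*$ with prescribed initial coefficients. In our setting the coordinatewise argument makes this construction unnecessary, for all $0<q\le1$.

Suppose only that $\xdag\in\Mqw$. Fix $0<\beta<1$ and numbers $\varepsilon_k>0$ with $2\sum_kw_k\varepsilon_k^q\le(1-\beta)w_0$. Since $A$ is injective, $\ran A^*$ is dense in $X$, and we may choose $f_k\ne0$ with $\|u_k-A^*f_k\|_X\le\varepsilon_k$. Define $c_k$, $\psi$ and $\varphi$ with these elements. For $x\in\Mqw$ and $h=x-\xdag$ we have $|h_k|\le c_k\|Ah\|_Y+\varepsilon_k\|h\|_X$, and so, by subadditivity and \eqref{eq:norms},
\[
 \min\{|\xdag_k|,|h_k|\}^q\le\min\{|\xdag_k|,\,c_k\|Ah\|_Y\}^q+\varepsilon_k^q\,\Rqw(h)/w_0.
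\]
Summing \eqref{eq:scalar} as before now gives
\[
 \beta\,\Rqw(x-\xdag)\le\Rqw(x)-\Rqw(\xdag)+\psi\big(\|A(x-\xdag)\|_Y\big).
\]
The proofs of Theorem~\ref{thm:rates}, Proposition~\ref{pro:exist} and Corollary~\ref{cor:main} apply unchanged, with the error bounds divided by $\beta$. In particular, the existence of the SDP parameter, its limit relations and the convergence of the regularized solutions hold under Item (a) alone. This is the content of \cite[Theorem~4.2]{AHR13}.

\subsection{Frames and nonlinear operators}

The proofs of Theorems~\ref{thm:vi} and \ref{thm:rates} make no use of orthonormality, so they remain valid for the coefficients $\langle x,u_k\rangle_X$ with respect to a frame.

As in \cite{AHR13,BH13}, one may also consider a nonlinear operator $F$ such that
\[
 \|F'(\xdag)(x-\xdag)\|_Y\le\sigma\big(\|F(x)-F(\xdag)\|_Y\big)\qquad\text{for all } x\in M,
\]
where $\sigma$ is a concave index function with $\sigma(0)=0$ and the set $M$ contains the minimizers under consideration. If Assumption~\ref{ass:basic} holds for $A=F'(\xdag)$, then the last term in \eqref{eq:vi} is at most $(\psi\circ\sigma)(\|F(x)-F(\xdag)\|_Y)$ on $M$. Since $\psi\circ\sigma$ has the scaling property in \eqref{eq:psi}, Theorem~\ref{thm:rates} carries over with $\psi\circ\sigma$ in place of $\psi$.

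\begin{thebibliography}{99}

\bibitem{AHM14}
S.~W. Anzengruber, B.~Hofmann, and P.~Math\'e.
\newblock Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces.
\newblock {\em Appl. Anal.}, 93:1382--1400, 2014.

\bibitem{AHR13}
S.~W. Anzengruber, B.~Hofmann, and R.~Ramlau.
\newblock On the interplay of basis smoothness and specific range conditions occurring in sparsity regularization.
\newblock {\em Inverse Problems}, 29:125002, 2013. arXiv:1307.7493.

\bibitem{AR10}
S.~W. Anzengruber and R.~Ramlau.
\newblock Morozov's discrepancy principle for Tikhonov-type functionals with nonlinear operators.
\newblock {\em Inverse Problems}, 26:025001, 2010.

\bibitem{BH13}
R.~I. Bo\c{t} and B.~Hofmann.
\newblock The impact of a curious type of smoothness conditions on convergence rates in $\ell^1$-regularization.
\newblock {\em Eurasian J. Math. Comput. Appl.}, 1:29--40, 2013.

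\bibitem{BFH13}
M.~Burger, J.~Flemming, and B.~Hofmann.
\newblock Convergence rates in $\ell^1$-regularization if the sparsity assumption fails.
\newblock {\em Inverse Problems}, 29:025013, 2013.

\bibitem{DDD04}
I.~Daubechies, M.~Defrise, and C.~De~Mol.
\newblock An iterative thresholding algorithm for linear inverse problems with a sparsity constraint.
\newblock {\em Comm. Pure Appl. Math.}, 57:1413--1457, 2004.

\bibitem{FG18}
J.~Flemming and D.~Gerth.
\newblock Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization.
\newblock {\em J. Inverse Ill-Posed Probl.}, 26:85--94, 2018. arXiv:1701.03460.

\bibitem{FHV15}
J.~Flemming, B.~Hofmann, and I.~Veseli\'c.
\newblock On $\ell^1$-regularization in light of Nashed's ill-posedness concept.
\newblock {\em Comput. Methods Appl. Math.}, 15:279--289, 2015. arXiv:1501.07415.

\bibitem{FHV16}
J.~Flemming, B.~Hofmann, and I.~Veseli\'c.
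\newblock A unified approach to convergence rates for $\ell^1$-regularization and lacking sparsity.
\newblock {\em J. Inverse Ill-Posed Probl.}, 24:139--148, 2016.

\bibitem{Ger17}
D.~Gerth.
\newblock Convergence rates for $\ell^1$-regularization without the help of a variational inequality.
\newblock {\em Electron. Trans. Numer. Anal.}, 46:233--244, 2017.

\bibitem{GH17}
D.~Gerth and B.~Hofmann.
\newblock On $\ell^1$-regularization under continuity of the forward operator in weaker topologies.
\newblock arXiv:1711.08642, 2017.

\bibitem{Gra09}
M.~Grasmair.
\newblock Well-posedness and convergence rates for sparse regularization with sublinear $l^q$ penalty term.
\newblock {\em Inverse Probl. Imaging}, 3:383--387, 2009.

\bibitem{Gra10}
M.~Grasmair.
\newblock Non-convex sparse regularisation.
\newblock {\em J. Math. Anal. Appl.}, 365:19--28, 2010.

\bibitem{HM12}
B.~Hofmann and P.~Math\'e.
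\newblock Parameter choice in Banach space regularization under variational inequalities.
\newblock {\em Inverse Problems}, 28:104006, 2012.

\bibitem{MH21}
P.~Miller and T.~Hohage.
\newblock Maximal spaces for approximation rates in $\ell^1$-regularization.
\newblock {\em Numer. Math.}, 149:341--374, 2021. arXiv:2005.14674.

\end{thebibliography}
\end{document}
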